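# Channel Estimation for Opportunistic Spectrum Access: Best and Worst Sensing Without a Sparsity Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accuracy with which the rates of an on-off Markov channel can be estimated depends on where the samples are placed in the observation window. Liang and Liu found the sequences of least and greatest Fisher information when all samples are several correlation times apart and the channel utilization is known. We solve both problems for every minimum spacing, window, number of samples and utilization. The worst sequence is given explicitly, and the best is described by a single scalar. This yields the exact sparsity constant and proves the form of the best sequence that had been observed numerically. It also shows that uniform sensing is never the worst when samples may be arbitrarily close, although an exponentially small minimum spacing makes it the worst again. Finally, we extend both sparse-regime theorems to the case where the utilization is unknown.

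## I. Introduction

A secondary user who wants to exploit the idle periods of a channel must first learn how long they tend to last. At the MAC layer, this means estimating the rates of an on-off process from a limited number of binary samples. The sampling times are the user's to choose, and this paper asks which choices are the most and the least informative.

Kim and Shin [1] gave a maximum likelihood estimator for evenly spaced samples, a scheme known as *uniform sensing*. The work closest to ours is that of Liang and Liu [2]. They take the utilization $u$ as known and require every sampling interval to exceed

$$\alpha=\max\Big\{2+\sqrt2,\ \Big|\ln\frac{u}{1-u}\Big|\Big\}$$

correlation times. Under this *sparsity condition* they prove that uniform sensing minimizes the Fisher information [2, Theorem 1]. They also prove that the maximum is reached by making all intervals but one as short as allowed [2, Theorem 2]. Without the condition they use a discretized dynamic program. From it they report that the worst sequence is still uniform and that the best appears to be uniform apart from one interval.

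Gabran et al. later optimized the sampling times for the sample-mean estimator of $u$ [3], and computed the joint Cramér–Rao bound under uniform sensing [4]. For the same two-state process, [5] studies the best common interval and [6] proposes a sequential Bayesian design. We know of no work that determines the extremal sequences of [2] outside the sparse regime, or for unknown $u$.

This paper makes the following contributions.

- We find all worst sequences for an arbitrary minimum spacing, with a necessary and sufficient condition for uniform sensing to be one of them (Theorem 1). If the mean interval is $\bar x$ correlation times and $\bar x$ is large, a spacing of about $\bar x^3e^{-2\bar x}/(u(1-u))$ already suffices. With no minimum spacing, the numerical conclusion of [2] fails.
- We prove that the best sequence is uniform for windows below a threshold, and uniform apart from one long interval above it (Theorem 2).
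- We identify the smallest constant that can replace $\alpha$ in the two theorems of [2]. It is below $2.65$ for every $u$, whereas $\alpha$ is unbounded.
- For unknown $u$, we show that no sequence loses more than half of its information. Both theorems of [2] remain true in this setting, with $\min\{\alpha,5\}$ in place of $\alpha$ (Theorems 3 and 4).

The exchange arguments of Section IV are standard in resource allocation with S-shaped returns [7], [8]. The new ingredients are the properties of the Fisher function in Lemmas 1–3.

Section II describes the channel and Section III computes the information. Section IV treats known utilization and Section V unknown utilization. Section VI concludes, and the appendices prove the lemmas.

## II. The Channel Model

We use the exponential model of [2]. The channel is a stationary Markov process on $\{0,1\}$. It leaves the idle state $0$ at rate $\theta_0>0$ and the busy state $1$ at rate $\theta_1>0$. Put

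$$\lambda=\theta_0+\theta_1,\qquad u=\theta_0/\lambda,\qquad v=1-u,\qquad c=uv,\qquad \rho=|\ln(u/v)|.$$

The channel is sensed without error at $m\ge3$ times chosen in advance, including both ends of the window $[0,T]$. We measure time in units of the correlation time $1/\lambda$. There are $n=m-1$ intervals $x_1,\dots,x_n$, with sum $L=\lambda T$ and mean $\bar x=L/n$.

Given a minimum spacing $\delta\ge0$ with $L>n\delta$, the admissible sequences are

$$\mathcal A=\Big\{\underline x:\ x_i\ge\delta,\ \sum_i x_i=L\Big\}.$$

The case $\delta=\alpha$ is the closure of the set used in [2]. The case $\delta=0$ is the unconstrained problem, where a zero interval is a repeated sample.

## III. Likelihood and Fisher Information

For an interval $x$, let $r=e^{-x}$ and $s=1-r$. The sensed state changes from $0$ to $1$ with probability $us$, and from $1$ to $0$ with probability $vs$. The likelihood is the stationary probability of the first sample times the product of the transition probabilities. The information is therefore a sum over these factors.

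Let $\ln\theta_0$ vary at unit speed and $\ln\theta_1$ at speed $1-\beta$. Then $u$ varies at speed $c\beta$, and $s$ at speed $y=(1-v\beta)xr$. In this direction the first sample carries information $c\beta^2$, and a transition carries

$$\frac cs\left[\frac{(y+v\beta s)^2}{1-us}+\frac{(y-u\beta s)^2}{1-vs}\right]=:c\,\psi_\beta(x).$$

The two denominators have sum $1+r$ and product $r+cs^2$. Completing the square in $y$ gives

$$\psi_\beta=F\,(1-\beta h)^2+\beta^2w,\tag{1}$$

where

$$w(x)=\tanh\frac x2,\qquad h(x)=\frac12+(1-2u)\Big(\frac12-\frac{w(x)}x\Big),$$

$$F(x)=\frac{x^2\coth(x/2)}{e^x+c(e^x-1)^2}=x^2e^{-x}\coth\frac x2\cdot\frac{1+\cosh\rho}{\cosh x+\cosh\rho}.\tag{2}$$

These functions extend smoothly to $x=0$, with $F(0)=0$ and $F'(0)=2$. Since $0<w/x\le1/2$, we have $0<h\le 1-w/x$.

The direction $\beta=0$ keeps $u$ fixed. So when $u$ is known, the Fisher information for $\theta_0$ is $c/\theta_0^2$ times

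$$I(\underline x)=\sum_iF(x_i).$$

This is the criterion of [2], whose Fisher function is $g(\Delta t)=cF(\lambda\Delta t)/\theta_0^2$.

When both rates are unknown, the reciprocal of the Cramér–Rao bound for $\theta_0$ is obtained by minimizing over the nuisance direction. It equals $c/\theta_0^2$ times

$$J(\underline x)=\min_{\beta\in\mathbb R}\Big\{\beta^2+\sum_i\psi_\beta(x_i)\Big\}.\tag{3}$$

Results for $\theta_1$ follow by exchanging the two states.

## IV. Best and Worst Sampling Sequences

### A. An intuitive explanation

A sample says little if it comes so soon that the state cannot have changed. It also says little if it comes so late that the previous state has been forgotten. The sparsity condition leaves only the second effect. Without it, a poor sequence can mix very short intervals with long ones. A good sequence keeps its intervals near the most informative length and spends any surplus time in one gap.

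### B. Preliminaries

Two properties of $F$ make this precise. They are proved in Appendices A and B.

**Lemma 1.** *There are numbers $0<x_0<\alpha^*<2.65$, depending only on $u$, such that:*

- *$F'>0$ on $(0,x_0)$ and $F'<0$ on $(x_0,\infty)$;*
- *$F''<0$ on $(0,\alpha^*)$ and $F''>0$ on $(\alpha^*,\infty)$.*

**Lemma 2.** *If $0<y<z$ and $F'(y)=F'(z)$, then $F''(y)+F''(z)<0$.*

For $u=1/2$, for example, $x_0\approx0.80$ and $\alpha^*\approx1.54$.

### C. A tight lower bound on the Fisher information

Consider the chord slope $\kappa(z)=(F(z)-F(\delta))/(z-\delta)$ for $z>\delta$. Its derivative has the sign of

$$D(z)=F(\delta)-F(z)+(z-\delta)F'(z).$$

We have $D(\delta)=0$, $D'(z)=(z-\delta)F''(z)$ and $D(\infty)=F(\delta)$. By Lemma 1 there is therefore a point $\zeta$ with $D<0$ on $(\delta,\zeta)$ and $D>0$ on $(\zeta,\infty)$. If $\delta\ge\alpha^*$ then $\zeta=\delta$, and if $\delta=0$ then $\zeta=\infty$. Otherwise $\zeta$ is the unique root of $D$ above $\delta$.

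Put $S=L-n\delta$ and

$$W_j=(n-j)F(\delta)+jF(\delta+S/j),\qquad j^*=\frac S{\zeta-\delta}\in[0,\infty].$$

**Theorem 1.** *For all $u\in(0,1)$, $n\ge2$, $\delta\ge0$ and $L>n\delta$,*

$$\min_{\mathcal A}I=\min_{j=1,\dots,n}W_j .$$

*Every minimizer has $j$ intervals equal to $\delta+S/j$ and the others equal to $\delta$, where $j$ is the floor or the ceiling of $\min\{n,\max\{1,j^*\}\}$. Uniform sensing is a minimizer if and only if*

$$nF\Big(\frac Ln\Big)\le F(\delta)+(n-1)F\Big(\frac{L-\delta}{n-1}\Big).\tag{4}$$

*Proof.* A minimizer exists by compactness. Suppose it has two intervals with $\delta<y<z$. Then $F(y+\varepsilon)+F(z-\varepsilon)$ has a local minimum at $\varepsilon=0$. This gives $F'(y)=F'(z)$ and $F''(y)+F''(z)\ge0$, contrary to Lemma 2. Hence all intervals longer than $\delta$ are equal, and the minimum is one of the $W_j$.

Now $W_j=nF(\delta)+S\,\kappa(\delta+S/j)$. As a function of real $j>0$, this is strictly decreasing for $j<j^*$ and strictly increasing for $j>j^*$. That locates the optimal integer. It also shows that $j=n$ is optimal exactly when $W_n\le W_{n-1}$, which is (4). ∎

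**Corollary 1.** *Fix $\bar x>\delta$. Uniform sensing is the worst for every $n\ge2$ if and only if*

$$F(\delta)\ge F(\bar x)-(\bar x-\delta)F'(\bar x),\tag{5}$$

*and it is then the only worst sequence. For $\bar x>\alpha^*$, condition (5) takes the form $\delta\ge\delta^*(\bar x)$, where for fixed $u$*

$$\delta^*(\bar x)\sim\frac{\bar x^3e^{-2\bar x}}{u(1-u)}\qquad(\bar x\to\infty).$$

*Proof.* Condition (5) says $D(\bar x)\ge0$, that is, $\bar x\ge\zeta$. Since $j^*=n(\bar x-\delta)/(\zeta-\delta)$, it gives $j^*\ge n$. If it fails, then $j^*\le n-1$ for all large $n$.

Let $\bar x>\alpha^*$ and regard the left side of (5) minus the right side as a function of $\delta$. It is negative at $0$, strictly concave on $[0,\alpha^*]$ and positive on $[\alpha^*,\bar x)$. So it has one zero $\delta^*$ in $[0,\bar x)$, and $\delta^*<\alpha^*$.

By (2), $F(\bar x)\sim\bar x^2e^{-2\bar x}/c$ and $F'(\bar x)\sim-2F(\bar x)$. Thus $F(\delta^*)\sim2\bar xF(\bar x)\to0$. This forces $\delta^*\to0$, and then $F(\delta^*)\sim2\delta^*$. ∎

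For $\delta=0$ we have $j^*=0$, so the minimum is $W_1=F(L)<W_n$. By continuity, some sequences with distinct sampling times also carry less information than uniform sensing. Thus uniform sensing is never the worst in the unconstrained problem of [2, Section IV-E].

A time grid, however, imposes a minimum spacing, and Corollary 1 shows that a very small one is enough. This is consistent with the output of the discretized program in [2].

### D. A tight upper bound on the Fisher information

Put $a_0=\max\{\delta,x_0\}$ and $a_1=\max\{\delta,\alpha^*\}$.

**Theorem 2.** *For all $u\in(0,1)$, $n\ge2$, $\delta\ge0$ and $L>n\delta$,*

$$\max_{\mathcal A}I=\max_{\delta\le a\le\bar x}\big\{(n-1)F(a)+F(L-(n-1)a)\big\}.$$

*There is a threshold $L_n\in[na_0,na_1]$, independent of $L$, with the following properties.*

1. *If $L<L_n$, uniform sensing is the only maximizer.*
2. *If $L>L_n$, every maximizer is a permutation of $(a,\dots,a,b)$ with $a_0\le a\le a_1<b$. Moreover, either $a=\delta$ or $F'(a)=F'(b)$.*
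3. *$F(L_n/n)\ge(1-1/n)F(a_0)$. In particular, $L_n/n\to a_0$ as $n\to\infty$.*

*Proof.* A maximizer has at most one interval above $a_1$, since moving two such intervals apart would increase $I$ by strict convexity. Its intervals in $[\delta,a_1]$ are all equal. This is trivial if $a_1=\delta$ and follows from strict concavity otherwise. A maximizer is thus either uniform with $\bar x\le a_1$, or of the form $(a,\dots,a,b)$ with $a\le a_1<b$. This proves the formula for the maximum.

In the second case, moving time from $b$ to a short interval cannot help. Hence $F'(a)\le F'(b)<0$, and $F'(a)=F'(b)$ if $a>\delta$. It follows that $a\ge a_0$ and $L>na_0$.

Let $L_n$ be the infimum of the windows that have a nonuniform maximizer. We have shown that $na_0\le L_n\le na_1$, and property 1 holds by definition.

For property 2, let $(a,\dots,a,b)$ be a nonuniform maximizer for a window $L'$. For $L\ge L'$ put $b_L=b+L-L'$ and

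$$\Gamma(L)=(n-1)F(a)+F(b_L)-nF(L/n).$$

Then $\Gamma(L')\ge0$. We also have $a<L/n<b_L$ and $F'(a)\le F'(b)\le F'(b_L)$. Since $F'$ first strictly decreases and then strictly increases,

$$F'(L/n)<\max\{F'(a),F'(b_L)\}=F'(b_L).$$

So $\Gamma'>0$, and uniform sensing is not optimal for any $L>L'$.

Property 3 is trivial if $L_n=na_0$. Otherwise take $na_0<L<L_n$ and compare the uniform sequence with $(a_0,\dots,a_0,L-(n-1)a_0)$. This gives $nF(L/n)\ge(n-1)F(a_0)$. Now let $L\uparrow L_n$. ∎

**Corollary 2.** *Fix $n\ge2$. Each of the following statements holds for all $L>n\delta$ if and only if $\delta\ge\alpha^*$:*

- *uniform sensing is the worst sequence;*
- *$(\delta,\dots,\delta,L-(n-1)\delta)$ is the best sequence.*

*Proof.* If $\delta\ge\alpha^*$, then $j^*=\infty$ and $a_0=a_1=\delta$, so Theorems 1 and 2 apply. If $\delta<\alpha^*$ and $L$ is close to $n\delta$, every admissible interval lies where $F$ is strictly concave. Both statements then fail. ∎

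### E. A comparison

Take the example of [2, Section IV-F], with mean idle time $5$, mean busy time $3$, $T=40$ and $m=5$. The figures below are rounded and in the original time units.

The sparsity condition requires intervals of at least $6.4$. By (4), uniform sensing, with $I\approx0.011$, is already the worst once the minimum spacing exceeds about $0.01$.

The best sparse sequence has $I\approx0.16$. The best unconstrained sequence has three intervals of about $1.5$ and gives $I\approx1.96$, roughly twelve times as much.

## V. Sensing with Unknown Utilization

The criterion $J$ is not a sum over intervals, but it can be bounded by one. Define

$$K=\frac{h^2}{w+1/n},\qquad G(x)=\min_\beta\Big\{\psi_\beta(x)+\frac{\beta^2}n\Big\}=\frac{F(x)}{1+F(x)K(x)}.$$

Minimizing the terms of (3) separately gives

$$J(\underline x)\ge\sum_iG(x_i),\quad\text{with equality for uniform sensing.}\tag{6}$$

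Let $\alpha_1=\min\{\alpha,5\}$. The next lemma is proved in Appendix C.

**Lemma 3.**

*(a) $F/2\le G\le F$ on $[0,\infty)$.*

*(b) On $[\alpha_1,\infty)$ we have $G''>0$ and $0<-G'\le2.1F$.*

*(c) If $\delta\ge\alpha_1$ and $0\le\beta\le1.07F(\delta)$, then for all $y,z>0$,*

$$\psi_\beta(\delta+y)+\psi_\beta(\delta+z)<\psi_\beta(\delta)+\psi_\beta(\delta+y+z).$$

**Theorem 3.** *Every sequence satisfies $I/2\le J\le I$, and neither constant can be improved. Uniform sensing is the only minimizer of $J$ on $\mathcal A$ if either*

1. *$\delta\ge\alpha_1$, or*
2. *$\bar x\ge11$ and $F(\delta)\ge5\bar xF(\bar x)$.*

For large $\bar x$, the second condition asks only for a spacing of about $2.5\,\delta^*(\bar x)$.

*Proof.* Taking $\beta=0$ in (3) gives $J\le I$. Lemma 3(a) and (6) give $J\ge I/2$. For uniform sensing, $I/J=1+F(\bar x)K(\bar x)$. This tends to $1$ as $\bar x\to\infty$, and to $2$ as $\bar x\to0$ with $n\bar x\to\infty$. The latter limit agrees with the dense-sampling formula in [4].

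Let $\ell$ be the tangent to $G$ at $\bar x$. By Lemma 3(b), $G>\ell$ on $[\alpha_1,\infty)$ except at $\bar x$.

Under condition 2 we must also consider $x\in[\delta,\alpha_1]$. By (2), $F(x)/(x^2e^{-x})$ is decreasing. Hence

$$\frac{F(5)}{F(\bar x)}\ge\frac{25e^{\bar x-5}}{\bar x^2}\ge5\bar x\qquad(\bar x\ge11).$$

Since $F$ is unimodal, Lemma 3 gives

$$G(x)\ge\tfrac12\min\{F(\delta),F(5)\}\ge2.5\,\bar xF(\bar x)>(1+2.1\bar x)F(\bar x)\ge\ell(x).$$

Under either condition, a nonuniform sequence therefore has $J>\sum_i\ell(x_i)=nG(\bar x)$. By (6), the right side is the value of $J$ for uniform sensing. ∎

In particular, for every $\delta\ge0$ the best sequence of Theorem 2 attains at least half of $\max_{\mathcal A}J$. In the sparse regime it attains the maximum.

**Theorem 4.** *If $\delta\ge\alpha_1$, the maximizers of $J$ on $\mathcal A$ are exactly the permutations of $\underline x^*=(\delta,\dots,\delta,L-(n-1)\delta)$.*

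*Proof.* For $\underline x^*$, the minimum in (3) is attained at

$$\beta=\frac{\sum_i(Fh)(x_i^*)}{1+\sum_i(Fh^2+w)(x_i^*)}.$$

This satisfies $0\le\beta\le F(\delta)/w(\delta)\le1.07F(\delta)$.

Any sequence $\underline x$ that is not a permutation of $\underline x^*$ becomes one after repeatedly replacing a pair $(\delta+y,\delta+z)$, with $y,z>0$, by $(\delta,\delta+y+z)$. By Lemma 3(c),

$$J(\underline x)\le\beta^2+\sum_i\psi_\beta(x_i)<\beta^2+\sum_i\psi_\beta(x_i^*)=J(\underline x^*).\qquad∎$$

## VI. Conclusion

For known utilization, we have characterized the best and worst sensing sequences for every minimum spacing and found the exact range in which uniform sensing is the worst. For unknown utilization, the extremal values are determined within a factor of two in general, and exactly under the conditions of Theorems 3 and 4. The exact solution of that problem for dense sampling remains open. As in [2], the optimal sequences depend on the true parameters, so they serve as benchmarks for practical schemes.

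## Appendix A: Proof of Lemma 1

By (2), $P:=-F'/F=A+B$, where

$$A=\frac{\sinh x}{\cosh x+\cosh\rho},\qquad B=1+\frac1{\sinh x}-\frac2x .$$

Thus $F''=(P^2-P')F$. We write $C=\coth x$ and first collect some estimates used in all three appendices.

*Estimates for $A$.* We have $0<A<1$ and $A=\frac12\big[\tanh\frac{x+\rho}2+\tanh\frac{x-\rho}2\big]$. Each of the two hyperbolic tangents $t$ satisfies $t'=(1-t^2)/2$, $t''=-tt'$ and $t'''=t^2t'-t'^2$. Hence

$$A'>0,\qquad A''\le A',\qquad A'''\ge-\tfrac14.\tag{7}$$

Direct differentiation gives $A'=A(C-A)$. With $M=A(1-A)$ and $d=C-1>0$, it also gives

$$A''=M(1-2A)-3dA^2,\qquad A'''=M(1-6M)+dA(1-6A+12A^2-3dA).$$

Here $1-6A+12A^2\ge1/4$, and $d<0.04$ for $x\ge2$. Therefore

$$A'\ge M,\qquad A''\le M(1-2A),\qquad A'''\ge M(1-6M)\ \text{ if }x\ge2.\tag{8}$$

*Estimates for $B$.* We use the integral [9, 3.911.1]

$$q(x):=\frac1x-\frac1{\sinh x}=\int_0^\infty\frac{2\sin(xt)}{e^{\pi t}+1}\,dt .$$

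It shows that $|q'|\le q'(0)=1/6$ and $|q'''|\le|q'''(0)|=7/60$. Since $B=1-1/x-q$,

$$B\ge1-\frac1x-\frac x6,\qquad B'\ge\frac1{x^2}-\frac16,\qquad B'''\ge\frac6{x^4}-\frac7{60}.\tag{9}$$

So $B'''>1/4$ for $x\le2$, and $B'''>0$ for $x\le2.5$. For $x\ge2.5$,

$$x^4B'''=12-\frac{x^4\cosh x}{\sinh^2x}\Big(1+\frac6{\sinh^2x}\Big)\ge12-(2.05)(1.17)\,x^4e^{-x}>0,$$

because $x^4e^{-x}<4.7$. Thus $B'''>0$ everywhere. As $B''$ and $B'$ vanish at infinity, $B''<0<B'$.

Consequently $B$ increases to $1$, while $B'$, $|B''|$ and $C$ decrease. We combine this monotonicity with the values below, rounded to four decimals. They come from $B'=2/x^2-\cosh x/\sinh^2x$ and $|B''|=4/x^3-1/\sinh x-2/\sinh^3x$.

| $x$ | $2$ | $7/3$ | $2.65$ | $10/3$ | $2+\sqrt2$ | $5$ |
|---|---|---|---|---|---|---|
| $B$ | 0.2757 | 0.3386 | 0.3873 | 0.4714 | 0.4801 | 0.6135 |
| $B'$ | 0.2140 | 0.1678 | 0.1414 | 0.1084 | 0.1056 | 0.0665 |
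| $-B''$ | 0.1824 | 0.1041 | 0.0672 | 0.0358 | 0.0341 | 0.0185 |
| $C$ | 1.0373 | 1.0190 | 1.0100 | 1.0025 | 1.0022 | 1.0001 |

*The sign of $F'$.* The function $P$ increases strictly from $-\infty$ to $2$. It has a single zero $x_0$, and $x_0<2$ because $B(2)>0$. This proves the first assertion.

*The sign of $F''$.* On $(0,x_0]$ we have $0\le-P<-B$. By (9),

$$P^2-P'<\Big(\frac1x-1+\frac x6\Big)^2-\frac1{x^2}+\frac16=\frac32-\frac2x-\frac x3+\frac{x^2}{36}.$$

The right side increases on $(0,2]$ and equals $-1/18$ at $2$. Hence $F''<0$ on $(0,x_0]$.

For $x\ge2.65$, the table gives

$$P^2-P'=2A^2-(C-2B)A+B^2-B'\ge2A^2-0.24A+0.008>0.$$

So $F''$ has a zero, and all its zeros lie in $(x_0,2.65)$.

For $x>x_0$ define

$$\omega=-\frac{F'''}{F'}=3P'-P^2-\frac{P''}P .$$

At a zero of $F''$ we have $P'=P^2$. By (7) and the table,

$$P''\le A'-|B''|=P^2-B'-|B''|\le P^2-0.208.$$

It follows that

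$$P(\omega-0.4)\ge2P^3-P^2-0.4P+0.208=(2P-1)(P^2-0.2)+0.008.$$

For $P>0$, the product on the right is negative only if $0.447<P<0.5$, and there it exceeds $-0.006$. Thus $\omega>0.4$, and hence $F'''>0$, at every zero of $F''$. There is therefore exactly one zero $\alpha^*$, and

$$\omega_*:=\omega(\alpha^*)>0.4.\tag{10}$$

This completes the proof. ∎

## Appendix B: Proof of Lemma 2

We first show that $\omega'<0$ at every $x>x_0$ where $\omega\ge0.4$. Differentiation gives

$$-P\omega'=P'''+2P^2P'-P''\Big(3P+\frac{P'}P\Big).\tag{11}$$

*Case 1: $P''\le0$.* It suffices to show $P'''+2P^2P'>0$. For $x\le2$, (7) and (9) give $P'''>0$. For $x\ge2$ we have $P>A+1/4$, so (8) gives

$$P'''+2P^2P'>M(1-6M+2P^2)>M\big(8A^2-5A+\tfrac98\big)>0.$$

*Case 2: $P''>0$.* By (8),

$$|B''|<M(1-2A)\le\sqrt3/18<0.0963.$$

Hence $A<1/2$ and $x>7/3$. We also have $3P'-P^2>\omega\ge0.4$. This excludes $x\ge10/3$, where

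$$3P'-P^2=3B'-B^2+(3C-2B)A-4A^2\le0.11+2.07A-4A^2<0.38.$$

So $7/3<x<10/3$, and the table gives

$$B>\tfrac13,\qquad \tfrac1{10}<B'<0.17,\qquad |B''|>\tfrac1{30},\qquad C<1.02.$$

In particular $P'-\frac23P<-A^2+0.36A-0.05<0$.

Put $N=M(1-2A)-\frac1{30}$. Then $0<P''<N<0.063$, which implies $A>M>\frac1{30}$. From (8) and (11),

$$-P\omega'>M(1-6M)+2P^2\big(M+\tfrac1{10}\big)-N\big(3P+\tfrac23\big).$$

With $A$ fixed, the right side increases in $P$ for $P\ge A+\frac13$, since its derivative exceeds $4\cdot\frac{11}{30}\cdot\frac2{15}-0.189>0$. Substituting $P=A+\frac13$ yields

$$\begin{aligned}-90P\omega'&>7-19A-332A^2+1650A^3-1260A^4\\&=(A-0.2)^2(176.8+1146A-1260A^2)+5.88A-0.072.\end{aligned}$$

This is positive for $\frac1{30}<A<\frac12$, which proves the claim.

By (10) and the claim, $\omega'<0$ wherever $\omega=\omega_*$, so this level is attained only at $\alpha^*$. Hence $\omega>\omega_*$ on $(x_0,\alpha^*)$ and $\omega<\omega_*$ on $(\alpha^*,\infty)$.

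Now set $H=(F'')^2+\omega_*(F')^2$. On both of these intervals,

$$H'=2F'F''(\omega_*-\omega)<0.$$

Let $y<z$ with $F'(y)=F'(z)$. Lemma 1 gives $y<\alpha^*<z$. Then $F'(y)=F'(z)<0$, so $y>x_0$. Therefore $H(y)>H(z)$, which means $-F''(y)>F''(z)$. ∎

## Appendix C: Proof of Lemma 3

*Part (a).* Formula (2) can be written as $F=(1-Aw)\,x^2e^{-x}/w$. Since $0<h\le1-w/x$,

$$FK\le\frac{Fh^2}w\le(1-Aw)\,e^{-x}\Big(\frac xw-1\Big)^2.\tag{12}$$

We have $x\coth(x/2)-1\le1+x^2/6\le e^{x/2}$. The second inequality follows from the Taylor series and $x/2+x^3/48\ge x^2/6$. Thus $FK\le1$, which is (a).

*Estimates on $[\alpha_1,\infty)$.* We claim that on this range

$$P>0.613,\qquad P'\le0.38P^2,\qquad FK\le\tfrac18,\qquad F\le\min\{0.22,\ 0.28P,\ 0.46P^2\}.\tag{13}$$

Suppose first that $x\ge\alpha$. Since $x\ge\rho$, we have $A\ge1/(2C)>0.498$. Also $w>0.936$, so $1-Aw<0.534$. The functions $x^2e^{-x}$ and $e^{-x}(x/0.936-1)^2$ decrease on this range. Evaluating them at $2+\sqrt2$ gives $F\le(0.534)(0.41)$ and, by (12), $FK\le(0.534)(0.231)$. The table gives $P>0.978$ and $P'\le C^2/4+B'<0.36$. These bounds imply (13).

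Suppose instead that $x\ge5$. Then $w>0.986$, and the same reasoning with $1-Aw\le1$ gives $F<0.171$ and $FK<0.112$. The table gives $P>A+0.613$ and

$$0.38P^2-P'\ge1.38A^2-0.54A+0.07>0.$$

Again (13) follows.

In both cases $x\ge2+\sqrt2$, so

$$w>0.936,\qquad |w''|\le w'\le2e^{-x}<0.066.$$

Each of the derivatives

$$\Big(\frac wx\Big)'=\frac{w'}x-\frac w{x^2},\qquad \Big(\frac wx\Big)''=\frac{2w}{x^3}-\Big(\frac{|w''|}x+\frac{2w'}{x^2}\Big)$$

is a difference of two positive terms. Bounding the larger term gives $|h'|\le0.086$ and $|h''|\le0.051$. Since $0<h<1$,

$$|K'|\le\frac{2|h'|}w+\frac{w'}{w^2}\le0.26,$$

$$|K''|\le\frac{2(h'^2+|h''|)}w+\frac{4|h'|w'+|w''|}{w^2}+\frac{2w'^2}{w^3}\le0.24.$$

*Part (b).* Let $U=1/G=1/F+K$. By (13) and $P<2$,

$$1\le FU\le\tfrac98,\qquad 0.927P\le FU'=P+FK'\le2.1,\qquad FU''=P^2+P'+FK''\le1.5P^2.$$

Since $2(0.927)^2>\frac98\cdot1.5$, we obtain $G''=(2U'^2-UU'')/U^3>0$. Also $-G'=F\cdot(FU')/(FU)^2$ lies in $(0,2.1F]$.

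*Part (c).* By (13), $\beta\le0.236$. So $k=1-\beta h$ is at least $0.764$, and on $[\delta,\infty)$,

$$\begin{aligned}(Fk^2)''&\ge Fk\big[(P^2-P')k-4P|k'|-2|k''|\big]\\&\ge Fk\,\big[0.47P^2-0.082P-0.025\big]\ \ge\ 0.076F.\end{aligned}$$

Let $t\ge0$. Since $P<2$, we have $F(\delta+t)\ge F(\delta)e^{-2t}$. Moreover,

$$\beta^2|w''(\delta+t)|\le(0.236)(1.07)(0.066)F(\delta)e^{-t}\le0.017F(\delta)e^{-t}.$$

By (1), $\psi_\beta''(\delta+t)\ge F(\delta)\,(0.076e^{-2t}-0.017e^{-t})$. The right side of the inequality in (c) minus its left side is

$$\int_0^y\!\!\int_0^z\psi_\beta''(\delta+t_1+t_2)\,dt_2\,dt_1.$$

This is at least

$$F(\delta)\big[0.019(1-e^{-2y})(1-e^{-2z})-0.017(1-e^{-y})(1-e^{-z})\big]>0.\qquad∎$$
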